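\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ccal}{\mathcal{C}}

\title{Generalized permutation tests\\ that are valid for every seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramdas, Barber, Cand\`es and Tibshirani showed that any distribution over
permutations gives a valid test, once the data are recentered by a random
permutation. Their guarantee holds only on average over this external
randomization, and their deterministic alternative loses a factor of two.
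We show that the recentering permutation can be generated from the data and a
seed so that its joint law with the data is unchanged, while the same p-value,
rounded up to the grid of the full permutation test, is valid for every value
of the seed. It follows that there are deterministic tests, with no factor of
two, whose power approaches that of the randomized test against every
alternative with a density. We also study rules that do not depend on the test
statistic and that retain validity given the recentered data. For these the
p-value must be corrected, and the smallest possible correction has worst-case
order $N^{-1/3}$, where $N$ is the effective number of permutations. A simple
hashing algorithm, also valid for every seed, attains order $N^{-1/4}$.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ take values in $\Xcal^n$, and consider the null
hypothesis
\[
H_0:\ \text{the law of $X$ is exchangeable}.
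\]
Evidence against $H_0$ is measured by a statistic $T:\Xcal^n\to\R$. For $\sigma$
in the symmetric group $\Scal_n$, write
$x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. A p-value $P$ is \emph{valid} if
$\Pb\{P\le\alpha\}\le\alpha$ for all $\alpha\in[0,1]$ under every law in $H_0$.

The classical permutation test ranks $T(X)$ among the values $T(X_\sigma)$, with
$\sigma$ running over a subgroup. Extending a construction of \citet{HG},
\citet{RBCT} replaced the subgroup by an arbitrary distribution $q$ on
$\Scal_n$. Define\footnote{\citet{RBCT} denote $(x_{\sigma_0^{-1}})_\sigma$ by
$x_{\sigma\circ\sigma_0^{-1}}$. We write the two steps separately so that no
convention on composition is needed. Theorem numbers refer to their arXiv
version.}
\begin{equation}\label{eq:p}
p(x,\sigma_0)=\sum_{\sigma\in\Scal_n}q(\sigma)\,
\One{T((x_{\sigma_0^{-1}})_\sigma)\ge T(x)}.
\end{equation}
Their main result (Theorem~1) is that $P=p(X,\sigma_0)$ is valid when
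$\sigma_0\sim q$ is independent of $X$.

As they point out, this guarantee is an average over $\sigma_0$. In the usual
implementation $\sigma_0$ is a function of a random seed. Once the seed is
fixed, the test being run can have almost any size.

\begin{example}\label{ex:cycle}
Let $x_\tau=(x_2,\dots,x_n,x_1)$ with $n\ge20$, let $q$ be uniform on
$\{\mathrm{Id},\tau,\dots,\tau^{19}\}$, and let $T(x)$ be the position of the
largest entry. If the seed gives $\sigma_0=\mathrm{Id}$, then $P=0.05$ whenever
$T(X)\ge20$. For exchangeable data without ties this has probability $1-19/n$.
\end{example}

The known remedy for general $q$ is to average \eqref{eq:p} over $\sigma_0$,
which weakens the bound on the Type~I error to $2\alpha$
\citep[Theorem~4]{RBCT}. \citet{BR} prove the bound $2\alpha$ for Monte Carlo
versions of this average, and obtain bounds close to $\alpha$ under a mixing
assumption.

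\subsection{Contributions}

We show that neither the average over the seed nor the factor of two is
necessary. The starting point is that $\sigma_0$ can be independent of $X$ and
yet be computed from both $X$ and the seed.

Theorem~\ref{thm:main} uses this freedom to strengthen the theorem of
\citet{RBCT}. For every $q$ and $T$, it produces a pair $(X,\sigma_0)$ with
exactly the joint law they prescribe, for which \eqref{eq:p} is valid at every
value of the seed. The only cost is an unavoidable rounding, smaller than $1/n!$
for data without ties. For such data and $n\ge5$, the rounding does not affect
the test at level $0.05$.

The rule in Theorem~\ref{thm:main} depends on $T$. Theorem~\ref{thm:upper} gives
a single rule for all statistics, which uses only permuted data sets already
appearing in \eqref{eq:p}. It is valid for every seed, even conditional on
$X_{\sigma_0^{-1}}$, and it changes the p-value by $O(N^{-1/3})$ on average. Here
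$N=1/\max_\sigma q(\sigma)$ in the absence of ties. Theorem~\ref{thm:lower} shows
that this rate is optimal among such rules.

These two constructions work on all rearrangements of the data at once.
Theorem~\ref{thm:hash} and Corollary~\ref{cor:fast} give versions that avoid
this enumeration. Finally, Theorem~\ref{thm:det} dispenses with external
randomization altogether.

\section{A seeded permutation test}\label{sec:main}

We take $\Xcal$ to be a standard Borel space, identified with a Borel subset of
$\R$, and all functions to be Borel. The letters $c,C$ denote positive universal
constants that may change from line to line.

Let $V=V(x)=\{x_\sigma:\sigma\in\Scal_n\}$ be the orbit of $x$, and let
$K=K(x)=|V|$. Under $H_0$, the data are uniform on their orbit, conditional on
the orbit. A function of $X$ is therefore valid if and only if it is valid for
the uniform law on each orbit. We call $x_{\sigma_0^{-1}}$ the \emph{hub}, and
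for $h,y\in V$ we set
\[
Q(h,y)=q\{\sigma:h_\sigma=y\}=q\{\sigma:y_{\sigma^{-1}}=h\},
\qquad N=N(x)=\frac1{\max_{h,y\in V}Q(h,y)}.
\]
The matrix $Q$ is doubly stochastic, and if $h$ is the hub then
$p(x,\sigma_0)=\sum_yQ(h,y)\One{T(y)\ge T(x)}$. If $x$ has no ties (that is, its
entries are distinct), then $K=n!$. If moreover $q$ is uniform on a set $S$,
then $N=|S|$.

A \emph{selector} is a function $s(x,\omega)$ of the data and a seed
$\omega\in[0,1)$, with values in the support of $q$. It is \emph{faithful} if
$s(x,\omega)\sim q$ for every $x$ when $\omega$ is uniform. We write
\[
P_\omega=P_\omega(X)=p\bigl(X,s(X,\omega)\bigr).
\]
If $s$ is faithful and the seed is uniform and independent of $X$, then
$s(X,\omega)$ has law $q$ and is independent of $X$. The pair $(X,P_\omega)$
thus has the same law as $(X,P)$, under the null and under every alternative.

\subsection{Validity for every seed}

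Our first result says that a suitable faithful selector makes the test valid
seed by seed.

\begin{theorem}\label{thm:main}
For every distribution $q$ on $\Scal_n$ and every statistic $T$, there is a
faithful selector such that
\[
P^+_\omega=\frac{\lceil KP_\omega\rceil}{K}
\]
is a valid p-value for every fixed $\omega\in[0,1)$. Moreover, there is a
function $P^*_\omega\le P^+_\omega$ of the data and the seed that, for every
fixed $\omega$, is exactly uniform on $\{1/K,2/K,\dots,1\}$ under $H_0$,
conditional on the orbit.
\end{theorem}

The proof is in Section~\ref{sec:proofmain}. We first comment on the statement.

\paragraph{When the rounding has no effect.}
If $\alpha K$ is an integer, then $P_\omega\le\alpha$ if and only if
$P_\omega^+\le\alpha$. For data without ties we therefore get
\[
\Pb_{H_0}\{P_\omega\le\alpha\}\le\alpha\qquad\text{for every seed $\omega$}
\]
whenever $\alpha\,n!$ is an integer, whatever $q$ is. This covers $\alpha=0.05$
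for $n\ge5$ and $\alpha=0.01$ for $n\ge10$. The same bound holds at all levels
if every $q(\sigma)$ is a multiple of $1/n!$.

\paragraph{The rounding cannot be omitted in general.}
Suppose $0<q(\sigma^*)<1/n!$, and let $x$ be the unique maximizer of $T$ on an
orbit without ties. Any faithful selector has $s(x,\omega)=\sigma^*$ for some
seeds, and then $P_\omega(x)=q(\sigma^*)$. The uniform law on the orbit gives
$x$ the larger probability $1/n!$.

\medskip
In small cases a selector can be written down directly.

\begin{example}
In Example~1 of \citet{RBCT}, the data are four independent standard normal
variables, $T(x)=x_1+x_2$, and $q$ is uniform on $\tau_0=\mathrm{Id}$,
$\tau_1=(13)(24)$ and $\tau_2=(14)(23)$. Fixing $\sigma_0=\mathrm{Id}$ gives
$\Pb\{P\le1/3\}=1/2$. Instead, let $i(x)$ be the position of the largest of
$x_1,x_2,x_3$, and put
\[
s(x,\omega)=\tau_j,\qquad j=i(x)+\lfloor3\omega\rfloor\pmod 3.
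\]
This selector is faithful. The value $P_\omega=1/3$ requires
$s(X,\omega)=\mathrm{Id}$, which has probability $1/3$ for each fixed seed. Any
value below $1$ requires $X_1+X_2>X_3+X_4$, which has probability $1/2$. Hence
$P_\omega$ is valid for every $\omega$.
\end{example}

\subsection{One selector for all statistics}

The original test has two further properties that Theorem~\ref{thm:main} does
not provide at a fixed seed. Its hub is drawn without reference to $T$. Its
p-value is also valid conditional on the hub (see Section~\ref{sec:proofmain}),
so the statistic may be chosen after looking at the hub, for instance by fitting
a model to it. We now ask what it costs to keep both properties for every seed.

Suppose that for each seed every orbit is partitioned into \emph{cells}, and
that the hub $y_{s(y,\omega)^{-1}}$ is the same for all $y$ in a cell. Writing
$\Ccal_\omega(x)$ for the cell containing $x$, define
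\begin{equation}\label{eq:cell}
\widetilde P_\omega(x)=
\frac{\sum_{y\in\Ccal_\omega(x)}\One{T(y)\ge T(x)}}{|\Ccal_\omega(x)|}.
\end{equation}
Each point of a cell with hub $h$ equals $h_\sigma$ for some $\sigma$ with
$q(\sigma)>0$. Thus \eqref{eq:cell} needs no evaluations of $T$ beyond those in
\eqref{eq:p}.

\begin{theorem}\label{thm:upper}
For every distribution $q$ on $\Scal_n$ there are a faithful selector and
partitions as above, neither depending on $T$, with the following properties.
For every $T$ and every fixed $\omega$, the p-value $\widetilde P_\omega$ is
valid, also conditional on the hub. For every $T$ and every $x$,
\[
\int_0^1\bigl|\widetilde P_\omega(x)-P_\omega(x)\bigr|\,d\omega
\le C\,N(x)^{-1/3}.
\]
\end{theorem}

One might expect the usual sampling rate $N^{-1/2}$ here. The next result shows
that it is not attainable, even if we give up faithfulness and allow corrections
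of any form and any computational cost.

\begin{theorem}\label{thm:lower}
For all $k\ge1$ and $n\ge12k$ there is a set $S\subseteq\Scal_n$, of size
$N\in[64^k/2,64^k]$, for which the following holds with $q=\mathrm{Unif}(S)$.
Let $X$ be uniform on an orbit without ties, and fix any selector. Suppose that
for each $T$ and $\omega$ we are given a function $\widehat P_{T,\omega}$ of $X$
that is a valid p-value conditional on the hub $X_{s(X,\omega)^{-1}}$. Then for
some statistic $T$,
\[
\int_0^1\E\bigl[(\widehat P_{T,\omega}-P_\omega)_+\bigr]\,d\omega
\ge c\,N^{-1/3}.
\]
\end{theorem}

\paragraph{Where the exponent comes from.}
A cell of size $M$ represents the distribution $Q(h,\cdot)$ with sampling error
$M^{-1/2}$. To have cells this large, only about one point in $M$ can serve as a
hub. So sparse a set of hubs covers the orbit unevenly, which biases the cells.
With a well balanced set of hubs the bias is $O(M/N)$, and the two errors agree
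at $M=N^{2/3}$. The proofs are in Sections~\ref{sec:proofupper}
and~\ref{sec:prooflower}.

\subsection{Random samples and a hashing algorithm}\label{sec:hash}

The following procedure needs only samples from $q$. Its seed consists of
permutations $\pi_1,\dots,\pi_R$ and a linear order on each orbit. In practice
the order would be given by a hash function, with ties broken
lexicographically. For any $y$, let
\[
Z(y)=\{y_{\pi_1^{-1}},\dots,y_{\pi_R^{-1}}\},\qquad
H(y)=\text{the first element of $Z(y)$ in this order}.
\]
The cells are the level sets of $H$. To find the cell of $X$, compute $h=H(X)$
and keep those distinct points $y$ among $h_{\pi_1},\dots,h_{\pi_R}$ for which
$H(y)=h$. Let $\widetilde P$ be the resulting p-value \eqref{eq:cell}. It takes
$O(R^2)$ hash evaluations and at most $R$ evaluations of $T$.

\begin{theorem}\label{thm:hash}
For every $T$, every choice of $\pi_1,\dots,\pi_R$ and every order,
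$\widetilde P$ is a valid p-value, also conditional on $H(X)$. If the $\pi_r$
are i.i.d.\ from $q$ and the order is independent and uniformly random, then for
every $x$ they can be coupled with $\sigma_0\sim q$ so that, for every $T$,
\[
\E\bigl|\widetilde P(x)-p(x,\sigma_0)\bigr|\le C\sqrt{\frac1R+\frac R{N(x)}}.
\]
\end{theorem}

For $R\le\sqrt N$ this is the ordinary Monte Carlo rate $R^{-1/2}$. Taking
$R=\lceil\sqrt N\rceil$ gives error $O(N^{-1/4})$ with $O(N)$ hash evaluations.
A poor hash function can affect the accuracy, but not the validity.

When $N$ is small these bounds say little. In that case we can still approximate
Theorem~\ref{thm:main} efficiently, if we allow permutations outside the support
of $q$.

\begin{corollary}\label{cor:fast}
Let the seed include independent draws $s(y)\sim q$ for $y\in V$. Run the
hashing algorithm with $\pi_1,\dots,\pi_R$ uniform on $\Scal_n$ and with the
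statistic $y\mapsto-p(y,s(y))$. The output $\widetilde P$ is valid for every
seed, uses at most $R$ evaluations of \eqref{eq:p}, and satisfies
\[
\E\bigl[(\widetilde P(x)-p(x,s(x)))_+\bigr]\le C\sqrt{\frac1R+\frac R{K(x)}}
\qquad\text{for every $x$}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hash} conditional on $s$. For the uniform distribution on
$\Scal_n$ we have $N=K$, and the p-value being approximated is
$K^{-1}\sum_{y\in V}\One{p(y,s(y))\le p(x,s(x))}$. Given $s(x)$, this quantity
has variance at most $1/K$. By the theorem of \citet{RBCT}, applied to the
uniform law on $V$, its conditional mean is at most $p(x,s(x))+1/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We begin with a convention used for all our constructions. On a single orbit we
build a random object with finitely many possible values, such as a map
$s:V\to\Scal_n$ together with a partition of $V$. We turn it into a function of
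$\omega$ by assigning to each outcome of positive probability a subinterval of
$[0,1)$ of that length. After the data are replaced by their ranks, the
construction depends only on the pattern of ties and on the weak ordering of $V$
by $T$. There are finitely many such cases, and each is a Borel set. Hence the
resulting functions are Borel, and
\begin{equation}\label{eq:finite}
\text{they depend on $\omega$ only through one finite partition of $[0,1)$ into
intervals.}
\end{equation}

Now fix an orbit $V$. Let $X\sim\mathrm{Unif}(V)$, $\sigma_0\sim q$ and
$U\sim\mathrm{Unif}(0,1)$ be independent, and let $H=X_{\sigma_0^{-1}}$. Then
$\Pb\{X=y,H=h\}=Q(h,y)/K$, so $X$ has law $Q(h,\cdot)$ given $H=h$. By the
randomized probability integral transform,
\[
P^U=\sum_{y\in V}Q(H,y)\bigl(\One{T(y)>T(X)}+U\,\One{T(y)=T(X)}\bigr)
\]
is uniform on $(0,1)$ given $H$. Also $P^U\le p(X,\sigma_0)$.

The variable $J=\lceil KP^U\rceil$ is uniform on $\{1,\dots,K\}$, so the
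$K\times K$ matrix
\[
B(x,j)=\Pb\{J=j\mid X=x\}
\]
is doubly stochastic. Every doubly stochastic matrix is a convex combination of
permutation matrices \citep{Birkhoff}. Hence there is a random bijection
$\beta:V\to\{1,\dots,K\}$ with $\Pb\{\beta(x)=j\}=B(x,j)$ for all $x$ and $j$.
Given $\beta$, draw each $s(x)$ from the conditional law of $\sigma_0$ given
$X=x$ and $J=\beta(x)$.

For each $x$, the pair $(s(x),\beta(x))$ has the law of $(\sigma_0,J)$ given
$X=x$. In particular $s(x)\sim q$, and every outcome of positive probability
satisfies
\[
\beta(x)\le\lceil K\,p(x,s(x))\rceil\qquad\text{for all $x\in V$}.
\]
Put $P^*_\omega(x)=\beta(x)/K$. Then $P^*_\omega\le P_\omega^+$. For each fixed
seed $\beta$ is a bijection, so $P^*_\omega(X)$ is uniform on
$\{1/K,\dots,1\}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

For a fixed seed, $X$ is uniform on its cell under $H_0$, conditional on the
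cell. So \eqref{eq:cell} is valid given the cell, and therefore given the hub.
It remains to construct accurate cells on a fixed orbit $V$.

We use the following form of the covariance bound for the Gram--Schmidt walk of
\citet{BDGL}. It is due to \citet{HSSZ} (Section~5 and Theorem~1 of the August
2021 arXiv version, with design parameter $1/2$). For any finite family of
vectors $u_i$ with $\|u_i\|_2^2\le1/N$, there are mean-zero random signs
$\varepsilon_i\in\{-1,1\}$ such that
\begin{equation}\label{eq:gsw}
\operatorname{Cov}(\varepsilon)\preceq2I,\qquad
\operatorname{Cov}\Bigl(\sum_i\varepsilon_iu_i\Bigr)\preceq\frac2N I.
\end{equation}
Multiplying by an independent fair sign, we may assume that $\varepsilon$ and
$-\varepsilon$ have the same law. Every row and every column of $Q$ has squared
Euclidean norm at most $1/N$.

\paragraph{Step 1: a sparse balanced set of hubs.}

\begin{lemma}\label{lem:hubs}
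Let $M=2^\ell\le N$ with $\ell\ge0$ an integer, and let $\delta=M/N$. There is a
random set $A\subseteq V$, with $\Pb\{h\in A\}=1/M$ for all $h$, that has the
following properties. Write $b(y)=M\sum_{h\in A}Q(h,y)-1$, and let $\E_h$ denote
expectation given $h\in A$. For all $h,y\in V$ and all $g:V\to[-1,1]$,
\begin{align}
\E_h\,b(y)^2&\le C\delta,\label{eq:A1}\\
\E_h\Bigl|\sum_{z\in V}Q(h,z)g(z)b(z)\Bigr|&\le2\delta,\label{eq:A2}\\
\sum_{h'\in V}Q(h',y)\,|\E_{h'}b(y)|&\le2\delta.\label{eq:A3}
\end{align}
\end{lemma}

\begin{proof}
Start with $A_0=V$. In round $j=0,\dots,\ell-1$, apply \eqref{eq:gsw} to the
rows $Q(h,\cdot)$ with $h\in A_j$, and let $A_{j+1}$ consist of the points with
sign $+1$. Set $A=A_\ell$, and
\[
\nu_j(h)=2^j\One{h\in A_j},\qquad d_j(y)=\sum_h\nu_j(h)Q(h,y).
\]
Then $d_0=1$, $d_\ell=1+b$, and
$\nu_{j+1}(h)-\nu_j(h)=\varepsilon_h\nu_j(h)$ for $h\in A_j$. Given the past,
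each point of $A_j$ survives round $j$ with probability $1/2$. Hence
$\Pb\{h\in A\}=1/M$.

Let $F$ be a function of the rounds before $j$ and of the signs in round $j$,
even in the latter. By sign symmetry,
\[
\E_hF=2^{j+1}\E[F\One{h\in A_{j+1}}]=2^j\E[F\One{h\in A_j}]
=\E_h\bigl[\E(F\mid\text{rounds before $j$})\bigr].
\]
So the bounds that \eqref{eq:gsw} gives for squared increments remain true under
$\E_h$.

The first bound in \eqref{eq:gsw} gives
\[
\E_h\bigl(d_{j+1}(y)-d_j(y)\bigr)^2
\le2\,\E_h\sum_{h'}\nu_j(h')^2Q(h',y)^2\le\frac{2^{j+1}}N\,\E_hd_j(y).
\]
Let $\mu=\max_{j\le\ell}\{\E_h(d_j(y)-1)^2\}^{1/2}$, so that
$\E_hd_j(y)\le1+\mu$. Summing the increments by Minkowski's inequality yields
$\mu^2\le2(\sqrt2-1)^{-2}\delta(1+\mu)\le12\delta(1+\mu)$. As $\delta\le1$, this
forces $\mu\le13$, and then $\mu^2\le168\delta$. This is \eqref{eq:A1}.

Next put $\gamma(z)=Q(h,z)g(z)$, so that $\|\gamma\|_2^2\le1/N$. The second
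bound in \eqref{eq:gsw} gives
$\E_h\langle\gamma,d_{j+1}-d_j\rangle^2\le2\cdot4^j/N^2$. Minkowski's inequality
now gives \eqref{eq:A2}.

Finally, $(\nu_j)$ is a martingale and $\E\nu_j(h)^2=2^j$. Hence
$\Sigma=\operatorname{Cov}(\nu_\ell)\preceq\sum_{j<\ell}2^{j+1}I\preceq2MI$.
Since $\E_hb(y)=\E[\nu_\ell(h)b(y)]=(\Sigma\,Q(\cdot,y))(h)$, the
Cauchy--Schwarz inequality bounds the left side of \eqref{eq:A3} by
$2M\|Q(\cdot,y)\|_2^2\le2\delta$.
\end{proof}

\paragraph{Step 2: the cells and the selector.}
Define
\[
w(y)=(1-b(y))_+,\qquad a(h,y)=\E_hw(y),\qquad
\theta(h,y)=\frac1{\max\{1,a(h,y)\}}.
\]
Since $b\ge-1$, we have
\[
0\le w\le2,\qquad(1+b)w\le1,\qquad|w-1+b|\le b^2.
\]
By \eqref{eq:A1}, $|a(h,y)-1|\le|\E_hb(y)|+C\delta$. Combining this with
\eqref{eq:A3}, and with \eqref{eq:A2} for $g(z)=\operatorname{sign}\E_hb(z)$, we
get
\begin{equation}\label{eq:a}
\sum_hQ(h,y)|a(h,y)-1|\le C\delta,\qquad
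\sum_yQ(h,y)|a(h,y)-1|\le C\delta.
\end{equation}

Given $A$, let the points $y\in V$ independently \emph{join} at most one hub
each, where $y$ joins $h\in A$ with probability
\[
MQ(h,y)\,w(y)\,\theta(h,y).
\]
These probabilities sum to at most $(1+b(y))w(y)\le1$. Let $\Ccal_h$ be the set
of points that join $h$. Each nonempty $\Ccal_h$ is a cell with hub $h$.

Unconditionally, $y$ joins $h$ with probability $Q(h,y)\min\{1,a(h,y)\}$. A
point that joins no hub forms a cell by itself, and receives the hub $h$ with
probability proportional to $Q(h,y)(1-a(h,y))_+$. The hub $H(y)$ of $y$ then has
law exactly $Q(\cdot,y)$. Draw $s(y)$ from $q$ conditioned on
$y_{\sigma^{-1}}=H(y)$. Then $s(y)\sim q$, so the selector is faithful. Nothing
here depends on $T$.

\paragraph{Step 3: accuracy.}
For $g:V\to[-1,1]$ put
\[
\Delta_h(g)=\Bigl|\frac1M\sum_{y\in\Ccal_h}g(y)-\sum_{y\in V}Q(h,y)g(y)\Bigr|.
\]
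Given a set $A$ containing $h$, the first term has variance at most $2/M$ and
mean $\sum_yQ(h,y)g(y)w(y)\theta(h,y)$. Moreover
$|w\theta-1+b|\le b^2+2|a-1|$. Therefore \eqref{eq:A1}, \eqref{eq:A2} and
\eqref{eq:a} give
\begin{equation}\label{eq:Delta}
\E_h\Delta_h(g)\le\sqrt{2/M}+C\delta.
\end{equation}
For any nonempty finite set $\Ccal$, any $f$ with $|f|\le1$ and any $M>0$, the
triangle inequality gives
\begin{equation}\label{eq:ratio}
\Bigl|\frac1{|\Ccal|}\sum_{y\in\Ccal}f(y)\Bigr|
\le\Bigl|\frac1M\sum_{y\in\Ccal}f(y)\Bigr|+\Bigl|\frac{|\Ccal|}M-1\Bigr|.
\end{equation}

Fix $x$ and $T$, and let
$f_h(y)=\One{T(y)\ge T(x)}-\sum_zQ(h,z)\One{T(z)\ge T(x)}$. Let $\eta_h$ be the
absolute value of the average of $f_h$ over $\Ccal_h\cup\{x\}$. Since $f_h$ has
mean zero under $Q(h,\cdot)$, \eqref{eq:ratio} gives
\[
\eta_h\le2/M+\Delta_h(f_h)+\Delta_h(1).
\]
If $x$ joins $h$, then $|\widetilde P_\omega(x)-P_\omega(x)|=\eta_h$. Given $A$,
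this event is independent of $\eta_h$ and has probability at most
$2MQ(h,x)\One{h\in A}$. By \eqref{eq:a}, $x$ joins no hub with probability at
most $C\delta$. Using \eqref{eq:Delta}, we conclude that
\[
\E\bigl|\widetilde P_\omega(x)-P_\omega(x)\bigr|
\le C\delta+2\sum_hQ(h,x)\,\E_h\eta_h
\le C\Bigl(\frac1{\sqrt M}+\frac MN\Bigr).
\]
Take $M$ to be the power of two in $(N^{2/3}/2,N^{2/3}]$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

We need a standard moment estimate for linear rank statistics.

\begin{lemma}\label{lem:rank}
Let $r\ge2$, let $z\in\R^r$ have average $\bar z$, and let $\rho$ be a uniform
permutation of $\{1,\dots,r\}$. Then
\[
\E\Bigl(\sum_{i=1}^rz_i\,\frac{(r+1)/2-\rho_i}r\Bigr)_+
\ge c\Bigl(\sum_{i=1}^r(z_i-\bar z)^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume $\bar z=0$ and $\|z\|_2=1$. Let $\rho$ be the ranks of independent
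uniform variables $U_i$, and put
\[
Y=\sum_iz_i\Bigl(\frac12-\frac{\rho_i}{r+1}\Bigr)
=\E\Bigl[\sum_iz_i\bigl(\tfrac12-U_i\bigr)\Bigm|\rho\Bigr].
\]
Then $\E Y=0$ and $\E Y^2=r/(12(r+1))\ge1/18$, while $\E Y^4\le3/144$ by
Jensen's inequality. H\"older's inequality gives
$2\E Y_+=\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}$. The sum in the lemma is
$(r+1)Y/r$.
\end{proof}

\paragraph{The set $S$.}
Let $\Gamma=\F_2^k\times\F_2^k$ and $\Lambda=\F_2^{4k}$, of sizes $v=4^k$ and
$L=v^2$. The set $D=\{(u,u')\in\Gamma:u\cdot u'=0\}$ has size
$m=(v+\sqrt v)/2\ge3$. Because
\[
\sum_{u,u'}(-1)^{u\cdot u'+t\cdot u+t'\cdot u'}=\sqrt v\,(-1)^{t\cdot t'},
\]
every nontrivial character of $\Gamma$ sums to $\pm\sqrt v/2$ over $D$. Embed
$G=\Gamma\times\Lambda$ in $\Scal_n$ by means of $6k$ disjoint transpositions,
and take $S=D\times\Lambda$. Then $N=mL\in[v^3/2,v^3]$.

The orbit of $X$ splits into free $G$-orbits. A point, its hub and the points it
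is compared with in \eqref{eq:p} all lie in the same $G$-orbit. We identify each
$G$-orbit with $G$, and consider only statistics given by one linear order on
$G$, used on all of them.

\paragraph{Reduction to rank sums.}
Fix a seed and a $G$-orbit. For $a\in\Gamma$, let $F_a$ be the set of points
whose hub has first coordinate $a$. These sets partition $G$, and
$F_a\subseteq S_a=(a+D)\times\Lambda$. For $y\in F_a$ we have
$P_\omega(y)=\rho_a(y)/N$, where $\rho_a(y)$ is the rank of $T(y)$ within $S_a$,
counted from the top.

Suppose that exactly $r\ge1$ points have a given hub, so that $r\le N$. By
conditional validity, the $j$th smallest value of $\widehat P_{T,\omega}$ on
these points is at least $j/r$. The average of these values is thus at least
$(r+1)/(2r)\ge(N+1)/(2N)$. Summing over the hubs with first coordinate $a$, and
then over $a$, gives
\begin{equation}\label{eq:ranksum}
\sum_{y\in G}\bigl(\widehat P_{T,\omega}(y)-P_\omega(y)\bigr)_+
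\ge\sum_{a\in\Gamma}(Y_a)_+,\qquad
Y_a=\sum_{y\in F_a}\frac{(N+1)/2-\rho_a(y)}N.
\end{equation}
Write $n_a=|F_a|$, so that $\sum_a(n_a-L)=0$. The sets $F_a$ do not depend on
$T$, and we now choose $T$ at random in two ways.

\paragraph{A uniformly random order.}
Lemma~\ref{lem:rank}, applied to the indicator of $F_a$ in $S_a$, gives
\begin{equation}\label{eq:fine}
\E\sum_a(Y_a)_+\ge c\sum_a\sqrt{n_a(1-n_a/N)}.
\end{equation}

\paragraph{A random order by blocks.}
Order the blocks $\{t\}\times\Lambda$, $t\in\Gamma$, uniformly at random, and
order the points inside each block uniformly at random. Suppose block $t$ has
rank $j$ among the $m$ blocks of $S_a$. Given the order of the blocks, each of
its points in $F_a$ contributes $((m+1)/2-j)/m$ to $Y_a$ in expectation. Define
$z_a\in\R^\Gamma$ by
\[
z_a(t)=\bigl|F_a\cap(\{t\}\times\Lambda)\bigr|-\frac{n_a}m\One{t\in a+D}.
\]
Jensen's inequality and Lemma~\ref{lem:rank} give $\E(Y_a)_+\ge c\|z_a\|_2$.
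Since the $F_a$ partition $G$,
\[
\sum_az_a(t)=-\frac1m\sum_{a\in t+D}(n_a-L).
\]
By Parseval's identity, convolution with the indicator of $D$ multiplies the
norm of a mean-zero function by $\sqrt v/2$. The triangle inequality and
$m\le v$ therefore yield
\begin{equation}\label{eq:coarse}
\E\sum_a(Y_a)_+\ge c\Bigl\|\sum_az_a\Bigr\|_2
\ge\frac c{2\sqrt v}\Bigl(\sum_a(n_a-L)^2\Bigr)^{1/2}.
\end{equation}

\paragraph{Combining the two.}
If at least half of the $n_a$ lie in $[L/2,3L/2]$, then the sum on the right of
\eqref{eq:fine} is at least $(v/2)\sqrt{L/4}=L/4$, because $N\ge3L$. Otherwise
$\sum_a(n_a-L)^2\ge vL^2/8$, and the right side of \eqref{eq:coarse} is at least
a constant times $L$. So if $T$ is drawn from the equal mixture of the two
distributions, the left side of \eqref{eq:ranksum} has expectation at least
$cL$, for every seed and every $G$-orbit. Dividing by $|G|=vL$ gives
$c/v\ge c\,(2N)^{-1/3}$. Average over the seed and the $G$-orbits, and choose a
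$T$ that attains at least the mean. \qed

\subsection{Proof of Theorem~\ref{thm:hash}}

Validity holds because $X$ is uniform on its cell given $H(X)$. To prove the
accuracy bound, generate the order by independent standard exponential
priorities $\varphi(z)$, $z\in V$, with smaller values coming first. Write
$\pi=(\pi_1,\dots,\pi_R)$.

\paragraph{The coupling.}
Draw $J$ uniformly from $\{1,\dots,R\}$ and put $\sigma_0=\pi_J$. If
$x_{\pi_J^{-1}}$ differs from $x_{\pi_r^{-1}}$ for all $r<J$, set
$H(x)=x_{\pi_J^{-1}}$. Otherwise, which happens with probability at most $R/N$,
draw $H(x)$ uniformly from $Z(x)$. Given $\pi$, the point $H(x)$ is then uniform
on $Z(x)$, as it should be. We draw $\varphi$ from its conditional law given
$\pi$ and $H(x)$.

Let $h=x_{\pi_1^{-1}}$ and
\[
\eta(\pi)=\E\bigl[\,|\widetilde P(x)-p(x,\pi_1)|\bigm|\pi,\ H(x)=h\bigr].
\]
By the symmetry of the $\pi_r$, the error in the theorem is at most
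$R/N+\E\eta(\pi)$, where the expectation is over i.i.d.\ draws from $q$.

\paragraph{Collisions.}
Put $y_i=h_{\pi_i}$, so that $y_1=x$, and put $Z_i=Z(y_i)\setminus Z(x)$. For
fixed $y$ and $z$, each of the events $y_{\pi_k}=z$ and $y_{\pi_k^{-1}}=z$ has
probability at most $1/N$. It follows that for $i\ne j$,
\begin{gather*}
\Pb\{y_i=y_j\}\le\frac1N,\qquad\E\bigl(R-|Z(y_i)|\bigr)\le2+\frac{R^2}N,\\
\E|Z(y_i)\cap Z(y_j)|\le3+\frac{R^2}N.
\end{gather*}
To see the last bound, take $k\notin\{1,i,j\}$ and consider the event
$(y_i)_{\pi_k^{-1}}=(y_j)_{\pi_l^{-1}}$. For $l\ne k$ it has probability at most
$1/N$, by conditioning on all the permutations except $\pi_k$. For $l=k$ it is
the event $y_i=y_j$. The other two bounds are proved in the same way.
Consequently
\[
\xi=\frac{R-|\{y_1,\dots,y_R\}|}R+\frac{R-|Z(x)|}R
+\sum_i\frac{R-|Z_i|}{R^2}+\sum_{i,j}\frac{|Z_i\cap Z_j|}{R^3}
\]
satisfies $\E\xi\le C(1/R+R/N)$.

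\paragraph{The cell.}
Condition on $\pi$ and on $H(x)=h$. Then $t=\varphi(h)$ is exponential with rate
$|Z(x)|$. The priorities outside $Z(x)$ are still independent standard
exponentials, independent of $t$. The cell of $x$ is $\Ccal=\{y_i:I_i=1\}$,
where
\[
I_i=\One{\varphi(z)>t\text{ for all }z\in Z_i}.
\]
Condition also on $t$, and set $\lambda=e^{Rt}$ and $Y_i=e^{t|Z_i|}I_i$. Then
$\E Y_i=1$. By convexity, $e^{tr}-1\le\lambda r/R$ for $0\le r\le R$, so
\begin{align*}
0\le\operatorname{Cov}(Y_i,Y_j)&=e^{t|Z_i\cap Z_j|}-1
\le\lambda|Z_i\cap Z_j|/R,\\
\E|\lambda I_i-Y_i|&=e^{t(R-|Z_i|)}-1\le\lambda(R-|Z_i|)/R.
\end{align*}
After accounting for repetitions among the $y_i$, we obtain
\[
\E\Bigl|\frac\lambda R\sum_{y\in\Ccal}g(y)-\frac1R\sum_{i=1}^Rg(y_i)\Bigr|
\le\lambda\xi+\sqrt{\lambda\xi}\qquad\text{for all }g:V\to[-1,1].
\]
Apply this to $g=1$ and to $f(y)=\One{T(y)\ge T(x)}-p(x,\pi_1)$, and use
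\eqref{eq:ratio} with $M=R/\lambda$. Writing $\bar f=R^{-1}\sum_if(y_i)$, we
find that the conditional mean of $|\widetilde P(x)-p(x,\pi_1)|$ is at most
$|\bar f|+4\sqrt{\lambda\xi}$. (This bound is trivial when $\lambda\xi>1$.)

Now integrate over $t$. If $\xi\le1/4$, then $|Z(x)|\ge3R/4$, so
$\E\sqrt\lambda=|Z(x)|/(|Z(x)|-R/2)\le3$. Hence
\[
\eta(\pi)\le|\bar f|+12\sqrt\xi,
\]
and this too is trivial when $\xi>1/4$. Given $\pi_1$, the variables
$f(y_2),\dots,f(y_R)$ are independent with mean zero, so
$\E|\bar f|\le1/R+1/\sqrt R$. Since $\E\sqrt\xi\le\sqrt{\E\xi}$, and since we
may assume $R\le N$, the theorem follows. \qed

\section{Removing the seed}

A test that is valid for every seed remains valid when the seed is read from the
unordered data. Let $W:\Xcal^n\to\R$ be any permutation invariant function, such
as $W(x)=x_1+\dots+x_n$ for real data. For an integer $k\ge1$, let $\omega_k(x)$
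be the fractional part of $kW(x)$.

\begin{theorem}\label{thm:det}
Let $\widehat P_\omega$ be any of the p-values $P^+_\omega$, $P^*_\omega$ and
$\widetilde P_\omega$ constructed in Theorems~\ref{thm:main}, \ref{thm:upper}
and~\ref{thm:hash}, and define the deterministic p-value
\[
\widehat P^{(k)}(x)=\widehat P_{\omega_k(x)}(x).
\]
For every $k$, it is valid under every exchangeable law. Under any law of $X$
for which $W(X)$ has a Lebesgue density, the law of $\widehat P^{(k)}(X)$
converges in total variation, as $k\to\infty$, to the law of
$\widehat P_\omega(X)$ with an independent uniform seed.
\end{theorem}

\begin{proof}
The function $\omega_k$ is constant on each orbit, and $\widehat P_\omega$ is
valid on each orbit for every $\omega$. This proves validity.

For a Borel set $B\subseteq\Xcal^n$, the measure $\Pb\{X\in B,\,W(X)\in\cdot\,\}$
has a density $g_B$. For any interval $I\subseteq[0,1)$,
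\[
\Pb\{X\in B,\ \omega_k(X)\in I\}
=\int g_B(w)\One{kw-\lfloor kw\rfloor\in I}\,dw
\longrightarrow|I|\,\Pb\{X\in B\}.
\]
Indeed, convergence of the integral to $|I|\int g_B$ is immediate for step
functions, and these are dense in $L^1$. For a possible value $u$ of the p-value
and an interval $I$ of the partition in \eqref{eq:finite}, take
$B=\{x:\widehat P_\omega(x)=u\text{ for }\omega\in I\}$. Summing over $I$ gives
$\Pb\{\widehat P^{(k)}=u\}\to\Pb\{\widehat P_\omega=u\}$. There are only
finitely many values $u$.
\end{proof}

The sample size is fixed in this limit. In particular, consider real data and a
level $\alpha$ for which $\alpha\,n!$ is an integer, and take
$\widehat P_\omega=P^+_\omega$. Each test $\{\widehat P^{(k)}\le\alpha\}$ has
level $\alpha$. Against every alternative with a density on $\R^n$, its power
converges to that of the randomized test of \citet{RBCT} at the same level
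$\alpha$. We do not claim that the convergence is uniform over alternatives.

The same device fails if $\sigma_0$ itself is read from the unordered data.
Under the uniform law on one orbit, $\sigma_0$ is then a constant, and
Example~\ref{ex:cycle} shows what can happen.

\section{Connections to the literature}

\subsection{Averaging and conditioning}

The hub in \eqref{eq:p} is the latent state of the parallel sampler of
\citet{BC}. Conditioning on it is an instance of the framework of \citet{BT},
and fitting a model to it is the device used by \citet{BCRT} in conformal
prediction. The validity of ranks within the cells of a fixed partition is also
well known; see \citet{ZZ}. The new content of
Theorems~\ref{thm:upper}--\ref{thm:hash} is how well such partitions can
reproduce the test based on an arbitrary $q$.

Averaging over $\sigma_0$, as in \citet{RBCT} and \citet{BR}, also makes the
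reported p-value more stable. Our results do not do this. A faithful selector
preserves the variability of $P$ across seeds, and the p-values of
Theorem~\ref{thm:det} are sensitive to small changes in the data. In return, the
level is $\alpha$ for every $q$, with no mixing condition, and the power of the
randomized test is retained. That power is studied by \citet{KK} for the
difference in means. \citet{KH} avoid randomization by another route, replacing
random permutations with a carefully chosen subgroup.

\subsection{Purification, hashing and discrepancy}

\citet{DWW} showed that randomization can be eliminated for finite families of
atomless laws. Their theorem does not cover $H_0$, which is an infinite family
and contains laws with finite support. Reading a seed from the fine digits of a
continuous observation is an old idea, and the limit in the proof of
Theorem~\ref{thm:det} is Fej\'er's lemma. Validity for every seed is what makes
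this idea exact here.

The use of Birkhoff's theorem to realize prescribed marginals by a lottery over
feasible assignments is familiar from \citet{HZ}. The rule in
Section~\ref{sec:hash} is the min-wise hash of \citet{Broder}, and similar
random partitions appear in \citet{CKR}. Repeated halving is a standard way to
sparsify in discrepancy theory \citep{Matousek}. The set $D$ in the lower bound
is the zero set of a bent function \citep{Rothaus}.

\section{Conclusion}

The generalized permutation test can be implemented so that it controls the
Type~I error for every seed, for any distribution over permutations. If the
implementation may depend on the statistic, the only cost is rounding. If it
must serve all statistics and remain valid given the hub, the worst-case cost is
of order $N^{-1/3}$.

Two questions remain open. Our construction at the optimal rate processes the
whole orbit, and we do not know whether that rate can be reached in time
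polynomial in $n$ and the size of the support of $q$. Also, the lower bound uses
validity given the hub. Without that requirement, a faster rate may be possible
for tests that evaluate $T$ only at the points appearing in \eqref{eq:p}.

\end{document}
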